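# When Is the Estimate of Variation with Respect to Half-spaces by Flows Exact?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variation with respect to half-spaces of a smooth compactly supported function is bounded by the integral of the absolute value of its flows through hyperplanes. We ask when equality holds on a compact domain. In several variables the answer depends on the surface along which the flow changes sign. If this is a regular hypersurface, equality holds on some compact set exactly when it consists of real-analytic graphs. If the flow fills the set of hyperplanes meeting a convex body and changes sign finitely often in each direction, equality holds on that body exactly when the body is an ellipsoid and the surface is the zero set of two interlacing hyperbolic polynomials. For a generic smooth function the estimate is strict on every compact set.

**Keywords.** variation with respect to half-spaces, Heaviside perceptrons, integral representation, Radon transform, hyperbolic polynomials, ellipsoids

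## 1 Introduction

Results of Jones (1992) and Barron (1992) bound the error of approximation of a function $f$ on a set $J\subset\mathbb R^d$ by $n$ Heaviside perceptrons by a multiple of $V(f,J)/\sqrt n$. Here $V(f,J)$ is the *variation with respect to half-spaces*. It is defined by minimizing over networks, so it is hard to compute.

Kůrková, Kainen and Kreinovich (1997) estimated it from an integral representation, related to an earlier one of Ito (1991). For $d$ odd they wrote a compactly supported $f\in\mathcal C^d(\mathbb R^d)$ as a continuum of perceptrons. The output weight $w_f$ is a constant times the flow of order $d$ of $f$ through the hyperplane of the perceptron. They deduced that for every compact $J$

$$V(f,J)\le\|w_f\|_1. \tag{1}$$

They also observed that for $d=1$ this is the classical formula for total variation, which is an equality. Kainen, Kůrková and Vogt (2010) extended the representation to all dimensions and to functions of controlled decay.

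On the whole space, estimates of this type are known to be equalities. This was proved for ReLU units by Ongie et al. (2020) and for truncated powers by Parhi and Nowak (2021). On a bounded domain, the corresponding norm has been described as an infimum over extensions or over representing measures (Parhi & Nowak, 2023; Siegel & Xu, 2023). That description does not say whether a given representation attains the infimum.

We therefore ask when (1) is an equality for $d>1$. We answer with two theorems, which apply to integral representations by Heaviside perceptrons in every dimension $d\ge2$.

Theorem 3.3 treats weights that change sign along a compact $\mathcal C^1$ hypersurface. Such a representation is optimal on some compact set if and only if the hypersurface is a finite union of *real-analytic* graphs over the sphere of input weights.

Theorem 4.1 treats representations that use almost every hyperplane meeting a convex body $J$, with finitely many sign changes in each direction. Such a representation is optimal on $J$ if and only if $J$ is an *ellipsoid* and the sign changes occur at the roots of two *interlacing hyperbolic polynomials*. No smoothness or symmetry of $J$ is assumed.

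As a consequence, for a generic test function (1) is strict on every compact set, although the difference between its two sides tends to zero on expanding balls.

Section 2 gives a dual criterion for optimality. Sections 3 and 4 contain the two main theorems, and Section 5 applies them to flows. Section 6 discusses related work and the limits of the results. All proofs are collected in Section 7.

## 2 Minimal weights and calibrations

Throughout, $d\ge2$. We write $B_R$ for the closed ball of radius $R$ about the origin and $\vartheta$ for the Heaviside function. The cylinder $Z=S^{d-1}\times\mathbb R$ carries the measure $de\,db$, and $(e,b)\in Z$ determines the hyperplane $H_{eb}=\{x: e\cdot x+b=0\}$. A function on $Z$ is *odd* or *even* according to its parity under $(e,b)\mapsto(-e,-b)$.

A *convex body* is a compact convex set with nonempty interior. For a convex body $J$ put

$$I_e=\{b: H_{eb}\cap J\ne\emptyset\},\qquad Z_J=\{(e,b): b\in I_e\}.$$

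A *form* is a real homogeneous polynomial, possibly zero. On the sphere, a form of degree $k$ is also a form of degree $k+2$.

For compact $J$, the variation $V(f,J)$ is the least $B$ such that $f$ is a uniform limit on $J$ of finite sums $\sum_i w_i\vartheta(e_i\cdot x+b_i)$ with $\sum_i|w_i|\le B$. It is a seminorm in $f$ and is non-decreasing in $J$. For $u\in\mathcal L_1(Z)$ put

$$f_u(x)=\int_Z u(e,b)\,\vartheta(e\cdot x+b)\,de\,db .$$

Then

$$V(f_u,J)\le\|u\|_1. \tag{2}$$

For continuous compactly supported $u$ this is Theorem 3.5 of Kůrková et al. (1997). The general case follows by density, since $\sup|f_u|\le\|u\|_1$.

The even part of $u$ contributes only a constant to $f_u$. By a *weight* we therefore mean a bounded, measurable, compactly supported odd function on $Z$. A weight $w$ is *minimal on $J$* if $V(f_w,J)=\|w\|_1$. It is then minimal on every larger compact set.

A *calibration* on a convex body $J$ is an odd measurable function $h:Z\to[-1,1]$ that vanishes outside $Z_J$ and satisfies the following *moment conditions*: for each $k\ge0$, the function

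$$m_k(e)=\int h(e,b)\,b^k\,db$$

agrees almost everywhere with a form of degree $k+1$.

**Proposition 2.1** *Let $J$ be a convex body and $w$ a weight.*

*(i) Every calibration $h$ on $J$ satisfies $\int_Z wh\le V(f_w,J)$.*

*(ii) The weight $w$ is minimal on $J$ if and only if some calibration $h$ on $J$ satisfies $hw=|w|$ almost everywhere.*

The proof of (i) also applies when uniform limits are replaced by $\mathcal L_p$-limits in the definition of variation. So minimality on a convex body does not depend on which of these topologies is used.

For example, every odd function of $b$ alone that is bounded by $1$ and supported in $[-R,R]$ is a calibration on $B_R$. Hence a weight that depends only on $b$ and vanishes for $|b|>R$ is minimal on $B_R$.

## 3 Minimality on large balls

The Heaviside counterpart of the known identities on the whole space says that every weight is minimal in the limit.

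**Proposition 3.1** *For every weight $w$, $\lim_{R\to\infty}V(f_w,B_R)=\|w\|_1$.*

There is a local obstruction to attaining this limit.

**Theorem 3.2** *Let a weight $w$ be minimal on some compact set. Let $O\subset Z$ be open, and let $g\in\mathcal C^1(O)$ have nonzero differential on $\Gamma=\{g=0\}$. Suppose that $\operatorname{sign}w=\operatorname{sign}g$ almost everywhere in $O$. Then $\partial g/\partial b\neq0$ on $\Gamma$, and $\Gamma$ is real-analytic.*

For weights with regular sign changes this is the only obstruction. Call $w$ *regular, with nodal surface $\Gamma$*, if there is $g\in\mathcal C^1(Z)$ such that

- $\Gamma=\{g=0\}$ is compact and nonempty, and the differential of $g$ does not vanish on it;
- $gw\ge0$ almost everywhere;
- $w\ne0$ almost everywhere in some neighborhood of $\Gamma$.

**Theorem 3.3** *A regular weight is minimal on some compact set if and only if its nodal surface is a union of finitely many disjoint graphs $b=\beta_j(e)$, where the $\beta_j$ are real-analytic functions on $S^{d-1}$.*

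The condition concerns only the nodal surface. The weight itself need not even be continuous.

## 4 Minimality on a convex body

In Theorem 3.3 the calibration can be adjusted on the hyperplanes that the weight does not use. We now consider the case where there are no such hyperplanes.

A weight $w$ *fills* a convex body $J$ if it vanishes outside $Z_J$ and is nonzero almost everywhere on $Z_J$. It has *finitely many sign changes in direction $e$* if $\operatorname{sign}w(e,\cdot)$ agrees almost everywhere with a step function having finitely many jumps.

An *interlacing pair* for $J$ consists of forms $P(e,b)$ and $Q(e,b)$ in $d+1$ variables, of degrees $n\ge1$ and $n-1$, with the following properties. They contain $b^n$ and $b^{n-1}$, respectively, with coefficient $1$. For almost every $e\in S^{d-1}$, the roots $p_i$ of $P(e,\cdot)$ and $q_i$ of $Q(e,\cdot)$ lie in the interior of $I_e$ and satisfy

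$$p_1<q_1<p_2<\dots<q_{n-1}<p_n.$$

In particular, $P$ and $Q$ are hyperbolic in the sense of Gårding (1959).

**Theorem 4.1** *Let a weight $w$ fill a convex body $J$ and have finitely many sign changes in each direction from a set of positive measure. Then $w$ is minimal on $J$ if and only if both of the following hold:*

*(i) $J$ is an ellipsoid;*

*(ii) there are an interlacing pair $(P,Q)$ for $J$ and $\epsilon\in\{-1,1\}$ such that $\operatorname{sign}w=\epsilon\operatorname{sign}(PQ)$ almost everywhere on $Z_J$.*

The ellipsoid arises from a parity argument. The calibration jumps by $\pm1$ at the two supporting hyperplanes in each direction and by $\pm2$ at the sign changes between them. These jumps turn out to be the multiplicities of the factors of a rational function of $(e,b)$. The factors of odd multiplicity therefore have total degree two.

Neither hypothesis of the theorem can be omitted. Every convex body contains a ball and hence carries nonzero minimal weights with finitely many sign changes, namely translates of those in the example of Section 2. Weights that fill the body can also be minimal.

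**Proposition 4.2** *For every convex body $J$ there is a weight that is minimal on $J$ and whose absolute value is almost everywhere the characteristic function of $Z_J$.*

If $J$ is not an ellipsoid, Theorem 4.1 forces this weight to change sign infinitely often in almost every direction.

## 5 Exactness of the estimate by flows

In this section $d\ge3$ is odd. Let $\operatorname{Rad}f(e,b)=\int_{H_{eb}}f$ be the Radon transform, and let $c_d=(-1)^{(d-1)/2}/(2(2\pi)^{d-1})$. For compactly supported $f\in\mathcal C^d(\mathbb R^d)$ define the *flow*

$$w_f(e,b)=c_d\int_{H_{eb}}D_e^{(d)}f=-c_d\,\frac{\partial^d}{\partial b^d}\operatorname{Rad}f(e,b).$$

This is a weight. With this normalization, the representation theorem of Kůrková et al. (1997) reads $f=f_{w_f}$. So (1) is an equality exactly when $w_f$ is minimal on $J$.

**Theorem 5.1** *Let $X$ be the Fréchet space of $\mathcal C^\infty$ functions supported in $B_1$. For all $f\in X$ outside a set of first category, (1) is strict for every compact $J\subset\mathbb R^d$.*

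For the next class of functions, the hypotheses of Theorem 4.1 hold automatically.

**Theorem 5.2** *Let $J$ be a convex body with real-analytic boundary. Let $f\in\mathcal C^d(\mathbb R^d)$ be not identically zero, vanish outside $J$, and agree on $J$ with a function that is real-analytic near $J$. Then (1) is an equality if and only if $J$ is an ellipsoid and $w_f$ satisfies condition (ii) of Theorem 4.1.*

For instance, (1) is strict for $(1-x_1^4-\dots-x_d^4)_+^{d+1}$ on its support.

On a ball, equality holds for all radial functions supported in it. The following examples show that equality can be lost on the support but regained on a larger ball, and that it is not confined to radial functions. We write $T_k$ and $U_k$ for the Chebyshev polynomials of the first and second kinds.

**Proposition 5.3** *(i) Let $f(x)=(1+tx_1)(1-|x|^2)_+^{d+1}$ with $0<|t|<1$. Then (1) is strict on $B_1$, but is an equality on all sufficiently large balls $B_R$.*

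*(ii) Let $p$ be a form of degree $N\ge1$ with $|p|<1$ on $S^{d-1}$, and put $r=(d+1)/2$. There is $f\in X$ for which (1) is an equality on $B_1$ and whose flow has, for $|b|<1$, the sign of*

$$\big(T_{N+r}(b)+p(e)T_r(b)\big)\big(U_{N+r-1}(b)+p(e)U_{r-1}(b)\big).$$

## 6 Discussion

Proposition 2.1 combines standard $\mathcal L_1$ duality with the classical moment conditions for the Radon transform (Helgason, 1999). Dual certificates have recently been used to study sparsity and minimum-norm interpolation for shallow networks (Del Grande et al., 2026; Li et al., 2026). Radial minimum-norm problems for ReLU networks were studied by Wojtowytsch (2022). What is new here is the description of the sign patterns and domains for which a certificate exists.

The result closest to Theorem 4.1 is due to Boman (2021; see Agranovsky et al., 2022, for the general statement). It says that if the Radon transform of a nonzero compactly supported distribution is supported on the supporting hyperplanes of a convex body, then the body is an ellipsoid. The idea of turning moment conditions into polynomial identities comes from that work. A related characterization of ellipsoids was given by Koldobsky et al. (2017).

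In our setting any finite number of further hypersurfaces may be present, and they need not be quadrics. Support on finitely many hypersurfaces does not by itself force an ellipsoid, as point masses at the vertices of a polytope show. The rigidity comes from the sizes of the jumps.

Several tools are borrowed. The exponential of a Cauchy integral is Markov's transform (Krein & Nudel'man, 1977). The continuation argument in Theorem 3.2 is the Bernstein–Siciak argument for separately analytic functions (Siciak, 1969). Completing Radon data one harmonic at a time is familiar from tomography with incomplete data (Natterer, 1986). Proposition 4.2 adapts the iterative construction of inner functions that goes back to Aleksandrov (1982).

When (1) is strict, using flows in the Jones–Barron estimate gives a larger constant than that estimate actually permits. We do not bound the size of this loss, and we do not determine the smallest ball in Theorem 3.3. For weights that satisfy the hypotheses of neither main theorem, we have only the criterion of Proposition 2.1 and the obstruction of Theorem 3.2.

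## 7 Proofs

We use the following classical results.

- *Range theorem* (Helgason, 1999, Ch. I). A function $u\in\mathcal C_c^\infty(Z)$ is the Radon transform of a test function if and only if it is even and $\int u(e,b)b^k\,db$ is a form of degree $k$ for every $k\ge0$.
- *Support theorem* (same source). A test function whose Radon transform vanishes on all hyperplanes missing a convex body is supported in that body.
- *Paley–Wiener–Schwartz theorem* (Schwartz, 1966). An entire function of exponential type with polynomial growth on $\mathbb R^d$ is the Fourier transform of a compactly supported distribution.
- *Kronecker's criterion* (see Salem, 1963, Ch. I; the proof works over any field). A formal series $\sum_k c_ky^k$ is rational if and only if $\det(c_{i+j})_{0\le i,j\le n}=0$ for all large $n$.

We denote by $\Pi_l$ the projection onto spherical harmonics of degree $l$. Its norm on $\mathcal L_\infty(S^{d-1})$ grows at most polynomially in $l$.

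For odd $h$ the moment $m_k$ has parity $(-1)^{k+1}$. So the moment conditions are equivalent to

$$\Pi_l m_k=0\quad\text{whenever } l\ge k+2. \tag{3}$$

They are preserved by the substitutions $b\mapsto b+e\cdot c$ and $b\mapsto \rho b$ with $\rho>0$, which correspond to translations and dilations of $\mathbb R^d$.

**Lemma 7.1** *If $p$ is a form of degree $k$ with $|p|\le1$ on $S^{d-1}$, then $|p(u+iv)|\le(|u|+|v|)^k$ for all $u,v\in\mathbb R^d$.*

**Proof.** By continuity we may take $u$ and $v$ linearly independent. For real $t$ we have $|u+tv|=|v|\,|t-\tau|$, where $\operatorname{Im}\tau<0$ and $|\tau|=|u|/|v|$. The function $p(u+tv)/(t-\tau)^k$ is bounded and holomorphic in the upper half-plane, and its modulus on the real axis is at most $|v|^k$. The maximum principle at $t=i$ gives the claim. □

**Proof of Proposition 2.1.**

(i) After a translation, $B_r\subset J\subset B_R$ for some $r,R>0$. Regard the $m_k$ as forms and put

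$$\Phi(\xi)=-\sum_{k\ge0}\frac{i^{k+1}}{k!}\,m_k(\xi).$$

Since $|m_k|\le2R^{k+1}$ on the sphere, Lemma 7.1 shows that $\Phi$ is entire of exponential type. For almost every $e$ and all real $t$,

$$\Phi(te)=-it\int h(e,b)\exp(itb)\,db .$$

Hence $|\Phi(\xi)|\le2R|\xi|$ and $\Phi(-\xi)=\overline{\Phi(\xi)}$ on $\mathbb R^d$. So $\Phi$ is the Fourier transform of a real compactly supported distribution $\nu$.

Let $\varphi_\varepsilon$ be a smooth radial probability density supported in $B_{\varepsilon r}$, and let $\rho_\varepsilon$ be its one-dimensional marginal. Put $\psi_\varepsilon=\nu*\varphi_\varepsilon$ and

$$h_\varepsilon(e,b)=\int\psi_\varepsilon(x)\,\vartheta(e\cdot x+b)\,dx .$$

For almost every $e$ we have $h_\varepsilon(e,\cdot)=h(e,\cdot)*\rho_\varepsilon$. Indeed, both sides vanish for large negative $b$, and their derivatives in $b$ have the same Fourier transform.

Since $h_\varepsilon$ is continuous, it follows that $|h_\varepsilon|\le1$ everywhere and that $h_\varepsilon=0$ outside $Z_{(1+\varepsilon)J}$. As $\partial_bh_\varepsilon=\operatorname{Rad}\psi_\varepsilon$, the support theorem places the support of $\psi_\varepsilon$ in $(1+\varepsilon)J$.

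The function $(1+\varepsilon)^d\psi_\varepsilon((1+\varepsilon)x)$ is thus supported in $J$, and its integral over any half-space lies in $[-1,1]$. Integrating $f_w$ against it gives

$$\int_Z w(e,b)\,h_\varepsilon(e,(1+\varepsilon)b)\,de\,db\le V(f_w,J).$$

As $\varepsilon\to0$, the second factor tends to $h$ in $\mathcal L_1(Z)$. This proves (i).

(ii) Sufficiency follows from (i) and (2). Conversely, let $w\ne0$ be minimal.

For $|t|\le1$ the function $w+t|w|$ has norm $\|w\|_1$, because $\int w=0$. It represents $f_w+t\|w\|_1/2$. By (2), the convex function $c\mapsto V(f_w+c,J)$ has a local maximum at $0$. It is therefore constant near $0$ and has its global minimum there.

Let $\mathcal N$ be the space of odd $u\in\mathcal L_1(Z)$ for which $f_u$ is constant on $J$. The preceding paragraph and (2) give $\|w+u\|_1\ge\|w\|_1$ for all $u\in\mathcal N$. By the Hahn–Banach theorem there is $h$ with $|h|\le1$ that annihilates $\mathcal N$ and satisfies $\int hw=\|w\|_1$. We may replace $h$ by its odd part, and then $hw=|w|$ almost everywhere.

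Every odd integrable function vanishing on $Z_J$ belongs to $\mathcal N$. Hence $h=0$ almost everywhere outside $Z_J$.

Finally, let $J\subset B_R$ and let $Y$ be a spherical harmonic of degree $l\ge k+2$ with $l+k$ odd. The function $u=Y(e)\,b^k\,1_{\{|b|\le R\}}$ is odd, and for $x\in J$

$$f_u(x)=\int_{S^{d-1}} Y(e)\,\frac{R^{k+1}-(-e\cdot x)^{k+1}}{k+1}\,de=0 .$$

So $\int Ym_k=0$. For $l+k$ even the same holds by parity. This is (3). □

**Lemma 7.2** *Let $s:Z\to[-1,1]$ be measurable and vanish for $|b|>a$. Suppose there are $C,\tau,M>0$ such that for all $l\ge2$ and all real polynomials $p$ in one variable*

$$\Big\|\Pi_l\int s(\cdot,b)\,p(b)\,db\Big\|_\infty\le C\exp(-\tau l)\max_{z\in\mathbb C,\ |z|\le M}|p(z)|. \tag{4}$$

*Then for all sufficiently large $R$, every weight $w$ vanishing for $|b|>a$ satisfies $V(f_w,B_R)\ge\int ws$.*

**Proof.** Let $E=\{b: a\le|b|\le R\}$. Expanding in Legendre polynomials on each of its two intervals gives, for $\deg p\le l-2$,

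$$\max_E|p|\le l\,(R-a)^{-1/2}\,\|p\|_{\mathcal L_2(E)}. \tag{5}$$

The Green function of $\mathbb C\setminus E$ with pole at infinity is

$$\tfrac12\log\big|y+\sqrt{y^2-1}\big|,\qquad y=\frac{R^2+a^2-2z^2}{R^2-a^2}.$$

Its maximum $\gamma_R$ over $|z|\le M$ tends to $0$ as $R\to\infty$. The Bernstein–Walsh inequality (Ransford, 1995) gives $\max_{|z|\le M}|p|\le\exp(l\gamma_R)\max_E|p|$. Take $R$ so large that $\gamma_R\le\tau/2$.

For $l\ge2$ and fixed $e$, consider the functional

$$p\mapsto-\Big(\Pi_l\int s(\cdot,b)\,p(b)\,db\Big)(e)$$

on the polynomials of degree at most $l-2$, with the inner product of $\mathcal L_2(E)$. By (4) and the last two inequalities, its norm is at most $Cl(R-a)^{-1/2}\exp(-\tau l/2)$. Let $v_l(e,\cdot)$ be the polynomial that represents it. By (5),

$$|v_l(e,b)|\le Cl^2(R-a)^{-1}\exp(-\tau l/2)\qquad(b\in E).$$

Expansion in an orthonormal basis of polynomials shows that $v_l(\cdot,b)$ is a spherical harmonic of degree $l$ for each $b$.

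Put $v=\sum_{l\ge2}v_l$ for $a<|b|\le R$, and $v=0$ elsewhere. The series converges uniformly, and $|v|\le1$ for large $R$. By construction, the moments of $s+v$ satisfy (3). So do the moments of its odd part $h$, which is therefore a calibration on $B_R$. Since $\int wh=\int ws$, Proposition 2.1(i) completes the proof. □

**Proof of Proposition 3.1.** For $0<\rho<1$, let $s_\rho$ be the Poisson integral of $\operatorname{sign}w$ in the variable $e$, at radius $\rho$. Then $|s_\rho|\le1$. The Poisson integral multiplies harmonics of degree $l$ by $\rho^l$, so $s_\rho$ satisfies (4). Moreover $\int ws_\rho\to\|w\|_1$ as $\rho\to1$. Now apply Lemma 7.2 and (2). □

**Proof of Theorem 3.2.** Fix $(e_0,b_0)\in\Gamma$. The weight is minimal on some $B_R$ with $R>|b_0|$. Let $h$ be the calibration given by Proposition 2.1(ii). Then $h=\operatorname{sign}g$ almost everywhere in $O$.

*Step 1: $\partial_bg(e_0,b_0)\ne0$.* Suppose otherwise. In suitably rotated geodesic normal coordinates $t$ at $e_0$, we then have $g=ct_1+o(|t|+|b-b_0|)$ with $c>0$.

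For odd $k$, let $K_k(b)$ be the multiple of $(T_k(y)/y)^2$, where $y=(b-b_0)/(2R)$, that has integral $1$ over $[-R,R]$. It is a nonnegative polynomial of degree $2k-2$. Since $|T_k(y)|=|\sin(k\arcsin y)|$, its integral over the part of $[-R,R]$ where $|b-b_0|>L/k$ is at most $C/L$, with $C$ independent of $k$ and $L$.

The function $\int h(e,b)K_k(b)\,db$ agrees almost everywhere with a polynomial $\mu$ of degree at most $2k-1$, and $|\mu|\le1$ on the sphere. By Bernstein's inequality on great circles, $\mu$ is $2k$-Lipschitz. Its values at $t^\pm=(\pm\frac1{8k},0,\dots,0)$ therefore differ by at most $1/2$.

On the other hand, for fixed $L$ and large $k$, we have $h=\pm1$ almost everywhere on

$$\{|t-t^\pm|<\tfrac1{16k},\ |b-b_0|\le L/k\}.$$

Hence $\pm\mu(t^\pm)\ge1-2C/L$. For large $L$ this is a contradiction.

*Step 2: continuation in the bias.* By Step 1, $\Gamma$ is locally the graph of a $\mathcal C^1$ function $\beta$. Replace $h$ by $-h$ if necessary. Choose $\delta>0$ and a neighborhood of $e_0$ on which $|\beta-b_0|<\delta/4$, and over which $h=\operatorname{sign}(b-\beta(e))$ almost everywhere for $|b-b_0|<2\delta$. Put

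$$F(e,z)=\exp\int\frac{h(e,b)}{z-b}\,db. \tag{6}$$

For almost every $e$ near $e_0$ and for $\operatorname{Im}z>0$,

$$F(e,z)=\frac{(z-\beta(e))^2}{(z-b_0)^2-4\delta^2}\ \exp\int_{|b-b_0|>2\delta}\frac{h(e,b)}{z-b}\,db. \tag{7}$$

The right side is holomorphic in the disc $D=\{|z-b_0|<\delta\}$, where its only zero is a double zero at $\beta(e)$. Uniformly in $e$, it is bounded on $D$ and bounded away from zero on the circle $|z-b_0|=\delta/2$.

*Step 3: continuation in the direction.* Let $D'$ be the disc of radius $\delta/4$ about $z_0=b_0+i\delta/2$. For $z\in D'$ and $|b|\le R$ we have the Chebyshev expansion

$$\frac1{z-b}=\sum_{k\ge0}\alpha_k(z)\,T_k(b/R),$$

where the $\alpha_k$ are holomorphic and $|\alpha_k|\le C\rho^{-k}$ for some $\rho>1$. Each integral $\int h(e,b)T_k(b/R)\,db$ agrees almost everywhere with a form of degree $k+1$ that is bounded by $2R$ on the sphere.

Extend an analytic chart $t\mapsto e(t)$, with $e(0)=e_0$, to a small polydisc $\Delta\subset\mathbb C^{d-1}$ about $0$ on which $|\operatorname{Re}e|+|\operatorname{Im}e|\le\rho^{1/2}$. By Lemma 7.1, the resulting series for the integral in (6) converges uniformly on $\Delta\times D'$. Its exponential is a bounded holomorphic function $\tilde F(t,z)$, which equals $F(e(t),z)$ for almost every real $t$.

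*Step 4: joint continuation.* Let $\omega$ map $D$ conformally onto the unit disc, with $\omega(z_0)=0$. Near $z_0$ write $\tilde F=\sum_k a_k(t)\,\omega(z)^k$, with $a_k$ holomorphic on $\Delta$. Cauchy's estimates provide constants $C$ and $\Lambda>1$ such that

- $|a_k|\le C\Lambda^k$ on $\Delta$, by Step 3;
- $|a_k|\le C$ at all real points of $\Delta$, by Step 2 and continuity.

Apply the two-constants theorem (Ransford, 1995) in a half-disc, one variable at a time. This gives

$$|a_k(t)|\le C\Lambda^{k(\kappa(t_1)+\dots+\kappa(t_{d-1}))},$$

where $\kappa(t_i)$ is the harmonic measure of the semicircle seen from $t_i$. It tends to $0$ as $t_i\to0$.

Consequently, for $t$ in a smaller polydisc, the series converges uniformly on $|z-b_0|\le3\delta/4$. For almost every real $t$ its sum is given by (7). By continuity, the sum has no zeros on $|z-b_0|=\delta/2$ for complex $t$ near $0$. Therefore

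$$\frac1{4\pi i}\oint_{|z-b_0|=\delta/2}z\,\frac{\partial_z\tilde F}{\tilde F}\,dz$$

is holomorphic near $t=0$. It equals $\beta(e(t))$ for almost every real $t$ near $0$, and hence for all such $t$. □

**Proof of Theorem 3.3.** Suppose that $w$ is minimal on a compact set. By Theorem 3.2, $\Gamma$ is locally an analytic graph over the sphere. Since $\Gamma$ is compact, its projection to $S^{d-1}$ is a finite covering. Ordering each fiber by the value of $b$ gives analytic functions $\beta_1<\dots<\beta_m$.

Conversely, suppose that $\Gamma$ consists of such graphs. Choose $a$ so that $|b|<a$ on $\Gamma$ and on the support of $w$. Put $s=1_{\{|b|\le a\}}\operatorname{sign}g$. Then $\int ws=\|w\|_1$, so by Lemma 7.2 it suffices to verify (4).

For a polynomial $p$ let $\tilde p(z)=\int_0^zp$. Then

$$\int s(e,b)\,p(b)\,db=\text{const}\pm2\sum_j(-1)^j\,\tilde p(\beta_j(e)),$$

and $\Pi_l$ annihilates the constant.

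The $\beta_j$ extend holomorphically to a complex neighborhood of the sphere, on which they are bounded by some $M$. The spherical Laplacian is $\Delta_S=\sum_{i<k}(e_i\partial_k-e_k\partial_i)^2$. Cauchy's estimates on $2n$ nested neighborhoods give

$$\|\Delta_S^n(\tilde p\circ\beta_j)\|_\infty\le(C_0n)^{2n}M\max_{|z|\le M}|p|,$$

with $C_0$ independent of $n$ and $p$. On harmonics of degree $l$, the operator $\Delta_S$ has an eigenvalue of modulus at least $l^2$. Taking $n=\lfloor l/(2C_0)\rfloor$, we get

$$\|\Pi_l(\tilde p\circ\beta_j)\|_\infty\le\|\Pi_l\|\,4^{-n}M\max_{|z|\le M}|p|.$$

Since $\|\Pi_l\|$ grows at most polynomially, (4) follows. □

To prove Theorem 4.1 we need an algebraic lemma. Its middle step is the usual proof of Fatou's lemma on rational series. A form of degree $n$ in $(e,z)$ is called *monic* if it contains $z^n$ with coefficient $1$.

**Lemma 7.3** *Let $c_k(e)$ be forms of degree $k$, with $c_0=1$. Suppose that $\sum_kc_k(e)z^{-k}$ is rational in $z$ for all $e$ in a subset of $S^{d-1}$ of positive measure. Then the series is a quotient of two monic forms in $(e,z)$.*

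**Proof.** Put $y=1/z$ and $F=\sum_kc_ky^k$. By Kronecker's criterion and countable additivity, there are $n_0$ and a set of positive measure on which $\det(c_{i+j})_{0\le i,j\le n}$ vanishes for all $n\ge n_0$. These determinants are forms, so they vanish identically. Kronecker's criterion over the field $\mathbb R(e)$ now gives $A=BF$ with coprime $A,B\in\mathbb R[e,y]$.

No prime $\pi\in\mathbb R[e]$ divides $B$, since it would also divide $A$. Bézout's identity over $\mathbb R(e)$, after clearing denominators, gives a nonzero $\sigma\in\mathbb R[e]$ and polynomials $A',B'$ with

$$\sigma=A'A+B'B=B\,(A'F+B').$$

The ring $(\mathbb R[e]/(\pi))[[y]]$ is an integral domain. Hence each prime factor of $\sigma$ divides the series $A'F+B'$. Cancelling these factors one at a time shows that $B$ is invertible in $\mathbb R[e][[y]]$. So we can normalize $A(e,0)=B(e,0)=1$.

This normalized reduced fraction is unique, and $F(te,y/t)=F(e,y)$ for $t\ne0$. Thus the coefficients of $y^k$ in $A$ and in $B$ are forms of degree $k$. Multiplying $A$ and $B$ by the same power of $z$ finishes the proof. □

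**Proof of Theorem 4.1.**

*Necessity.* If $w$ is minimal on $J$, then $h=\operatorname{sign}w$ is a calibration by Proposition 2.1(ii). Define $F$ by (6). For almost every $e$ and large $|z|$,

$$F(e,z)=\exp\sum_{k\ge0}m_k(e)z^{-k-1}=\sum_{k\ge0}c_k(e)z^{-k},$$

where $c_k$ is a form of degree $k$ and $c_0=1$.

If $h(e,\cdot)$ is a step function with jumps $\nu_j$ at the points $\beta_j$, then $F(e,z)=\prod_j(z-\beta_j)^{\nu_j}$. The jumps are integers, so this function is rational. By hypothesis this happens for a set of directions of positive measure. Lemma 7.3 therefore gives

$$F=\prod_iA_i^{n_i},$$

with distinct irreducible monic forms $A_i(e,z)$ and nonzero integers $n_i$.

The discriminant of $\prod_iA_i$ in $z$ is a nonzero form in $e$. So for almost every $e$, all roots of this product are simple. They lie in $I_e$, because $F(e,\cdot)$ is holomorphic and nonzero on $\mathbb C\setminus I_e$.

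The logarithmic derivative of $F(e,\cdot)$ is the Cauchy transform of the distribution $\partial_bh(e,\cdot)$. A compactly supported distribution is determined by its Cauchy transform. Hence, for almost every $e\in S^{d-1}$,

$$\partial_bh(e,\cdot)=\sum_in_i\sum_{\beta:\,A_i(e,\beta)=0}\delta_\beta .$$

Now $|h(e,\cdot)|=1$ almost everywhere on $I_e$, and $h(e,\cdot)=0$ outside $I_e$. The jumps are therefore $\pm1$ at the two endpoints of $I_e$ and $\pm2$ at all other roots. It follows that the product $q$ of those $A_i$ for which $n_i$ is odd has degree two, and that its roots are the endpoints of $I_e$.

Write $q=(z+e\cdot c)^2-\kappa(e)$, where $c\in\mathbb R^d$ and $\kappa$ is a quadratic form. The midpoint of $I_e$ is $-e\cdot c$, and the square of half its length is $\kappa(e)$. This holds for almost every $e$, and so by continuity for every $e$. Thus $\kappa$ is positive definite, and $J$ has support function $e\cdot c+\sqrt{\kappa(e)}$. That is, $J$ is an ellipsoid.

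The form $q$ has rank $d+1\ge3$, so it is irreducible. It is therefore a single $A_i$, and the two endpoint jumps are equal and independent of $e$. Replacing $h$ by $-h$ if necessary, assume that both are $-1$. The interior jumps are then $+2,-2,\dots,+2$, in this order. Put

$$P=\prod_{n_i=2}A_i,\qquad Q=\prod_{n_i=-2}A_i.$$

Then $(P,Q)$ is an interlacing pair, and $h=\operatorname{sign}(PQ)$ almost everywhere on $Z_J$.

*Sufficiency.* If $J$ is an ellipsoid, the endpoints of $I_e$ are the roots of a monic quadratic form $q$. Put $h=\operatorname{sign}(PQ)$ on $Z_J$ and $h=0$ elsewhere. This function is odd, because $PQ$ has odd degree. Integration by parts gives, for almost every $e$,

$$(k+1)\,m_k(e)=\sum_{q(e,\beta)=0}\beta^{k+1}-2\sum_{P(e,\beta)=0}\beta^{k+1}+2\sum_{Q(e,\beta)=0}\beta^{k+1}.$$

By Newton's identities, each sum is a form of degree $k+1$ in $e$. So $\epsilon h$ is a calibration with $\epsilon hw=|w|$, and $w$ is minimal. □

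**Proof of Proposition 4.2.** First consider the unit ball, and write $b=\cos\alpha$ with $\alpha\in[0,\pi]$. For an even polynomial $a(e,b)$ put

$$u=a(e,b)\sin(2N\alpha)\quad\text{for }|b|\le1,\qquad u=0\quad\text{otherwise}. \tag{8}$$

This function is continuous and odd.

It satisfies the moment conditions once $2N\ge\deg a$. To check this, take $a=p(e)b^j$, where $p$ is a form of degree $i$ and $i+j$ is even. The integral $\int_{-1}^1b^{j+k}\sin(2N\alpha)\,db$ vanishes unless $j+k$ is odd and at least $2N-1$. In that case $k+1-i$ is even and nonnegative, so $p$ agrees on the sphere with a form of degree $k+1$. Translation and dilation give such functions for any ball.

Let $K_1,K_2,\dots$ list the balls contained in $J$ with rational center and radius, each infinitely often. Starting from $h_0=0$, we construct continuous calibrations $h_j$ on $J$ with $|h_j|<1$.

Given $h_{j-1}$, choose an even polynomial $a_j$ with

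$$\tfrac12(1-|h_{j-1}|)<a_j<1-|h_{j-1}|\quad\text{on }Z_{K_j}.$$

Let $u_j$ be the function (8) for $K_j$ and $a_j$, and put $h_j=h_{j-1}+u_j$. By the Riemann–Lebesgue lemma, $N$ can be taken so large that in $\mathcal L_2(Z)$

$$\sum_{i<j}|\langle u_i,u_j\rangle|\le2^{-j},\qquad\|u_j\|_2^2\ge\tfrac14\int_{Z_{K_j}}a_j^2 .$$

For $n>m$, the quantity $\|h_n-h_m\|_2^2$ then differs from $\sum_{m<j\le n}\|u_j\|_2^2$ by at most $2^{1-m}$. Since the $h_n$ are bounded in $\mathcal L_2$, the sum $\sum_j\|u_j\|_2^2$ is finite, and $h_n$ converges in $\mathcal L_2$. The limit $h$ is a calibration, because (3) passes to the limit.

Moreover,

$$\int_{Z_{K_j}}(1-|h_{j-1}|)^2\le16\|u_j\|_2^2\to0 .$$

Each ball recurs infinitely often, so $|h|=1$ almost everywhere on every $Z_{K_j}$. These sets cover all hyperplanes that meet the interior of $J$. By Proposition 2.1(ii), the weight $w=h$ has the required properties. □

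**Proof of Theorem 5.1.** For each integer $R\ge1$, the set of $f\in X$ with $V(f,B_R)=\|w_f\|_1$ is closed, because both sides are continuous seminorms on $X$. Equality on any compact set implies equality on one of these balls. By Theorem 3.2, it therefore suffices to approximate every $f\in X$ by functions whose flow has a simple zero in $b$ at which the zero set is not analytic.

We use the following perturbations. Let $|c|<1$, and let $u$ be an even test function on $\mathbb R$ supported in $|b|<1-|c|$. By the range and support theorems, $u(b+e\cdot c)$ is the Radon transform of an element of $X$. The flow of that element is $-c_du^{(d)}(b+e\cdot c)$.

Fix $f\in X$ and $e_0\in S^{d-1}$. Since $\int w_f(e_0,b)\,db=0$, the function $w_f(e_0,\cdot)$ has a zero $b_0\in(-1,1)$. Take $c=0$ and $u=(b-b_0)^{d+1}$ near $b_0$. This is possible also when $b_0=0$, since $d+1$ is even. Adding an arbitrarily small multiple of this perturbation makes the zero simple.

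Near $(e_0,b_0)$ the zero set is now the graph of a smooth function $\beta$. If $\beta$ is not analytic near $e_0$, we are done.

Otherwise, choose a small $c$ such that $\ell(e)=\beta(e)+e\cdot c$ has nonzero differential at $e_0$, and such that $t_0=\ell(e_0)$ satisfies $0<|t_0|<1-|c|$. Choose $u$ so that $u^{(d)}$ vanishes immediately to the left of $t_0$ and is positive immediately to the right. Add an arbitrarily small nonzero multiple of this perturbation.

The zero at $(e_0,b_0)$ remains simple. Near $e_0$, the new graph agrees with $\beta$ where $\ell<t_0$ and differs from $\beta$ where $\ell>t_0$. Hence it is not analytic. □

**Proof of Theorem 5.2.** We verify the hypotheses of Theorem 4.1.

Near a hyperplane that meets the interior of $J$, use polar coordinates on $H_{eb}$, centered at an interior point of $J$ and depending analytically on $(e,b)$. Rays from this point meet $\partial J$ transversally, so the radial function of $J\cap H_{eb}$ is analytic in all its variables. Hence $\operatorname{Rad}f$ and $w_f$ are analytic on the interior of $Z_J$, which is connected. Since $f=f_{w_f}$ is not identically zero, neither is $w_f$. Thus $w_f$ fills $J$.

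By Sard's theorem for the Gauss map, for almost every $e$ the boundary has nonzero Gauss curvature at both points with normal $\pm e$. Let $t$ be the distance from $b\in I_e$ to an endpoint of $I_e$. For small $t$, the analytic Morse lemma gives

$$\operatorname{Rad}f(e,b)=t^{(d-1)/2}\int_{v\in\mathbb R^{d-1},\ |v|\le1}g(\sqrt t\,v,t)\,dv,$$

with $g$ analytic near the origin. Odd powers of $\sqrt t$ integrate to zero, and $d$ is odd. So this expression is analytic at $t=0$.

Thus, for almost every $e$, the restriction of $w_f(e,\cdot)$ to $I_e$ is not identically zero and extends analytically past both endpoints. It therefore has finitely many zeros. □

**Proof of Proposition 5.3.**

(i) Put $n=(3d+1)/2$ and $s=te_1$. Direct integration gives $\operatorname{Rad}f=C(1-b^2)_+^n(1-sb)$ with $C>0$. By Rodrigues' formula,

$$w_f=(1-b^2)_+^{n-d}\,W(s,b),\qquad W(s,b)=\pi_d(b)+s\,\pi_{d+1}(b),$$

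where $\pi_k$ is a nonzero multiple of the Jacobi polynomial $P_k^{(n-d,n-d)}$.

A nonzero real combination of two consecutive orthogonal polynomials has only real simple zeros (Szegő, 1975, §3.3). Also, $W(s,\pm1)$ is a nonzero multiple of $1\mp s$. So for $|s|<1$ the number of zeros in $[-1,1]$ stays equal to $d$, and these zeros $\beta_j(s)$ depend analytically on $s$. Theorem 3.3 gives equality on all large balls.

Suppose that equality held on $B_1$. By Theorem 4.1 and continuity, $\prod_j(b-\beta_j(te_1))=P(e,b)Q(e,b)$ for all $e\in S^{d-1}$. Averaging over the orthogonal maps that fix the first coordinate shows that $\prod_j(b-\beta_j(s))$ agrees, for $|s|\le|t|$, with a polynomial in $(s,b)$.

This polynomial has leading term $b^d$ in $b$, and it divides $W(s,\cdot)$ for all $s$ in an interval. Hence it divides $W$ in $\mathbb R[s,b]$. But $W$ has degree $d+1$ in $b$, and it is irreducible, being linear in $s$ with coprime coefficients $\pi_d$ and $\pi_{d+1}$. This is a contradiction.

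(ii) For $|b|\le1$ write $b=\cos\alpha$ with $\alpha\in[0,\pi]$. Put $\lambda=\exp(i\alpha)$, $\zeta=\lambda e$, and

$$\phi=(\zeta\cdot\zeta)^r\,\frac{(\zeta\cdot\zeta)^N+p(\zeta)}{1+p(\zeta)} .$$

Then $\phi=A/\bar A$ with $A=\lambda^r(\lambda^N+p(e))$. So $|\phi|=1$, and $\operatorname{Im}\phi$ has the sign of $\operatorname{Re}A\cdot\operatorname{Im}A$. For $|b|<1$ this is the sign of the product in the statement.

As a function of $\lambda$, $\phi$ is holomorphic on the closed unit disc. For $j\ge1$, the function $\phi^j$ is $\lambda^{d+1}$ times a real power series in $\zeta$. Its coefficient of $\lambda^{k+1}$ is therefore a form of degree $k-d$ in $e$, and is zero for $k<d$. This coefficient equals $\frac2\pi\int_{-1}^1\operatorname{Im}(\phi^j)\,U_k(b)\,db$.

Odd powers of $\operatorname{Im}\phi$ are linear combinations of the functions $\operatorname{Im}(\phi^j)$. Consequently, whenever $\chi$ is a bounded pointwise limit of odd polynomials on $[-1,1]$,

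$$\int_{-1}^1\chi(\operatorname{Im}\phi)\,b^k\,db\ \text{ is a form of degree }k-d,\text{ and is zero for }k<d. \tag{9}$$

Take $\chi(y)=y\exp(-1/y^2)$, with $\chi(0)=0$, and extend $w=\chi(\operatorname{Im}\phi)$ by zero to $Z$. The function $w$ is odd. It is smooth, because $\chi$ is flat at $0$ and $\operatorname{Im}\phi$ is $\sqrt{1-b^2}$ times an analytic function.

By (9), the $d$-fold primitive of $w$ in $b$ is supported in $|b|\le1$, is even, and satisfies the conditions of the range theorem. Together with the support theorem, this gives $w=w_f$ for some $f\in X$.

Finally, take $\chi=\operatorname{sign}$ in (9). Since $d+1$ is even, $\operatorname{sign}w$ satisfies the moment conditions and is a calibration on $B_1$. By Proposition 2.1(ii), $w_f$ is minimal on $B_1$. □
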